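# The Analysis of Chang–Hsu–Lin Working Pairs for Arbitrarily Large Training Sets

Claude

*Autonomous unpublished manuscript*

**Abstract—** Chang, Hsu, and Lin select the working set of a support vector machine (SVM) solver by finding the best sparse feasible step for the linearized objective. Published iteration bounds for this rule grow with the number $n$ of training vectors. We ask whether this growth is necessary when the kernel and the optimal value are bounded, the penalty parameter is fixed, the method starts from zero, and subproblems are solved exactly. For working pairs we prove that it is not: $\exp(O(\epsilon^{-1}\log^2(1/\epsilon)))$ iterations give accuracy $\epsilon$ for every $n$. The exponential cannot be removed. For any sufficiently large fixed penalty parameter and lexicographic tie-breaking, some separable problems with constant margin need $\exp(\Omega(\epsilon^{-1}/\log^8(1/\epsilon)))$ iterations. The worst-case error after $k$ iterations is then $1/\log k$, up to powers of $\log\log k$. Under the same assumptions, Joachims' original pair selection needs only $O(\epsilon^{-2})$ iterations.

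**Index Terms—** Decomposition methods, iteration complexity, support vector machines, working set selection.

## I. INTRODUCTION

Training an SVM on $n$ vectors with labels $a_i=\pm1$ leads to the problem

$$\min\ f(x)=\tfrac12x^TQx-e^Tx,\qquad x\in\Omega=\{x\mid a^Tx=0,\ 0\le x_i\le C\}.\tag{1}$$

Here $e$ is the all-ones vector and $Q_{ij}=u_i^Tu_j$, where $u_i$ is the $i$th feature vector multiplied by its label. A decomposition method avoids storing $Q$ by minimizing over a small working set $B_k$ in each iteration.

Joachims [1] obtains $B_k$ from a steepest feasible *direction* with $q$ nonzero components. To prove convergence, Chang, Hsu, and Lin [2] use a feasible *step* instead. Their working set is the support of a solution of

$$\min\ \nabla f(x^k)^Td,\qquad x^k+d\in\Omega,\quad |\{i\mid d_i\ne0\}|\le q.\tag{2}$$

Their key lemma shows that (2) retains a fraction $1/n^2$ of the decrease available without the cardinality constraint. Hush and Scovel [3] turned this into a polynomial iteration bound. Simon [4] and List and Simon [5] improved the fraction to order $1/n$, which gives a bound quadratic in $n$ and linear in $1/\epsilon$; see also [6], [7]. Without the equality constraint, (2) selects the variables with the largest coordinatewise duality gaps. Dünner *et al.* [8] use this rule for large-scale training, and their general bound is also quadratic in $n$.

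Other rules have rates that do not involve $n$. Karimireddy *et al.* [9] give such rates for Gauss–Southwell rules under bound constraints. Ramesh *et al.* [10] also allow the equality constraint, using steps that may change more than two variables. These results do not cover (2).

We therefore ask: *if the margin is fixed and the training set grows, does the method of [2] need more and more iterations?* We are not aware of earlier work on this question. Let $f^*$ be the optimal value, and call $f(x^k)-f^*$ the error. We assume that subproblems are solved exactly and that

$$Q_{ii}\le1,\qquad f^*\ge-V,\qquad x^0=0.\tag{3}$$

For data separable with margin $\varrho$, we may take $V=1/(2\varrho^2)$. The numbers $C$ and $V$ are fixed. Constants in asymptotic notation may depend on them, but never on $n$.

Section II analyzes the steps produced by (2) for $q=2$. Section III proves an iteration bound that is independent of $n$ but exponential in $1/\epsilon$. Section IV uses the bound-constrained formulation to show that its exponent is optimal up to logarithmic factors, provided $C\ge1000$, $V\ge6$, and ties are broken lexicographically. Section V proves a polynomial bound for Joachims' pairs. Section VI contains final remarks.

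## II. THE ALGORITHM AND ITS WORKING SETS

In this section and the next, $q=2$ and ties are broken arbitrarily. Write $w=\sum_ix_iu_i$ and $g=\nabla f(x)$, so that $g_i=u_i^Tw-1$.

*Lemma II.1:* If $x\in\Omega$ and $f(x)\le0$, then $e^Tx\le4V$.

*Proof:* We have $-V\le f(x/2)=f(x)/4-e^Tx/4$. ∎

The two *rooms* of a variable are $x_i$ and $C-x_i$. Iteration $k$ moves along a direction $d$ with two entries $\pm1$. Let $v_k=-g^Td$, and let $c_k$ be the smaller of the two rooms that this move uses. Rule (2) maximizes the *gain* $\gamma_k=c_kv_k$. If the largest gain is zero, $x^k$ is optimal by Lemma II.2 below, and we regard the sequence as constant from then on.

Let $s_k$ be the step length and $p_k=s_k/c_k$. Since $d^TQd\le4$, exact minimization gives

$$s_k=c_k\ \text{ or }\ s_k\ge v_k/4,\qquad f(x^k)-f(x^{k+1})\ge s_kv_k/2=p_k\gamma_k/2.\tag{4}$$

The iteration multiplies each room of a selected variable by at least $1-p_k$.

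The next lemma is a multiplier form of the order $1/n$ estimate of [4], [5].

*Lemma II.2:* At $x=x^k$ there is a number $\sigma$ such that $\rho=g-\sigma a$ satisfies

$$x_i\rho_i\le\gamma_k,\qquad -(C-x_i)\rho_i\le\gamma_k,\qquad i=1,\dots,n.\tag{5}$$

*Proof:* Put $G_i=a_ig_i$. Let $c_i^-$ and $c_i^+$ be the rooms for decreasing and increasing $a_ix_i$. Whenever $c_i^-,c_j^+>0$,

$$G_i-G_j\le\gamma_k/\min\{c_i^-,c_j^+\}\le\gamma_k/c_i^-+\gamma_k/c_j^+.$$

Hence some $\sigma$ satisfies $G_i-\gamma_k/c_i^-\le\sigma\le G_j+\gamma_k/c_j^+$ for all $i,j$ with positive rooms. This is (5). ∎

We examine the iterates only when the gain first falls below a threshold. Jones [11] similarly used iterations with a small greedy score in his convergence proof for projection pursuit.

For $m\ge0$, let $\theta_m=2^{-m}$ and let $k_m$ be the first $k$ with $\gamma_k\le\theta_m$. By (4), $p_k\ge\min\{1,\gamma_k/(4C^2)\}$. Each iteration before $k_m$ therefore decreases $f$ by $\Omega(\theta_m^2)$, so $k_m=O(4^m)$.

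*Stage* $m$ consists of the iterations $k_m\le k<k_{m+1}$ and may be empty. A superscript $(m)$ denotes a quantity at $x^{k_m}$. Thus $x^{(m)}$ and $\rho^{(m)}$ satisfy (5) with right-hand side $\theta_m$. Let $\Delta_m$ be the error at $x^{(m)}$. For $l\le m$, (4) gives

$$\sum_{k<k_l}p_k\le\frac{2V}{\theta_l},\qquad\sum_{k_l\le k<k_m}p_k\le\frac{2(\Delta_l-\Delta_m)}{\theta_m}.\tag{6}$$

*Lemma II.3:* With $D_m=\Delta_m-\Delta_{m+1}$,

$$\|w^{(m+1)}-w^{(m)}\|^2\le16D_m,\qquad\sum_i|\rho_i^{(m)}|\,|x_i^{(m+1)}-x_i^{(m)}|\le16D_m.$$

*Proof:* Put $t_i=-\rho_i^{(m)}(x_i^{(m+1)}-x_i^{(m)})$. If $t_i>0$, then by (5), $t_i$ is at most $\theta_m$ times the fraction of the corresponding room that is lost during the stage. This fraction is at most the sum of $p_k$ over the iterations of the stage that select $i$.

Every iteration selects two indexes. By (6), the positive $t_i$ therefore sum to at most $2\theta_m\cdot2D_m/\theta_{m+1}=8D_m$. Expanding the quadratic and using $a^Tx=0$ gives

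$$\sum_it_i=D_m+\tfrac12\|w^{(m+1)}-w^{(m)}\|^2\ge0.$$

Both claims follow. ∎

Call $i$ *worn at* $m$ if the sum of $p_k$ over all $k<k_m$ with $i\in B_k$ is at least $1/2$. The number $W_m$ of such indexes is at most $4\sum_{k<k_m}p_k$.

*Lemma II.4:* Suppose $i$ is not worn at $m$, and let $l\le m$. Then:

1) $x_i^{(l)}\le2x_i^{(m)}$ and $\rho_i^{(l)}\ge-2\theta_l/C$;
2) either $x_i^{(l)}=0$ or $x_i^{(l)}>\theta_l/(4C)$.

*Proof:* Since $\prod(1-p_k)\ge1-\sum p_k$, neither room of $i$ is halved over any interval of iterations before $k_m$. Thus $x_i^{(m)}\ge x_i^{(l)}/2$. As $x^0=0$, also $C-x_i^{(l)}\ge C/2$. Together with (5), this proves 1).

If $x_i^{(l)}>0$, let $k<k_l$ be the last iteration that selects $i$. Since $p_k<1/2$, (4) gives $s_k\ge v_k/4>\theta_l/(4C)$. If the step increases $x_i$, then $x_i^{(l)}\ge s_k$. Otherwise $x_i^{(l)}\ge c_k-s_k>s_k$. ∎

## III. CONVERGENCE INDEPENDENT OF $n$

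Given $\epsilon>0$, put $\eta=\epsilon/(16V)$. Let $L$ be the smallest integer such that

$$\lambda:=2^{-L}\le\eta/(256C).$$

Then $\lambda=\Theta(\epsilon)$ and $L=O(\log(1/\epsilon))$. Throughout this section, $\epsilon$ and a constant $\beta>0$ are sufficiently small in terms of $C$ and $V$. We will show that no $M\ge3L$ satisfies

$$\Delta_{M+2L}\ge\epsilon,\qquad H:=\Delta_{M-3L}-\Delta_{M+2L}\le\beta\epsilon^2/L.\tag{7}$$

Let $E_m$ be the set of indexes that are not worn at $m$ and have $\rho_i^{(m)}>\eta$.

*Lemma III.1:* If (7) holds, then for all $m,m'\in[M,M+2L]$:

1) $\theta_mW_m<\lambda\epsilon/(4L)$;
2) $2\theta_m/C\le\eta/12$, and $|g_i^{(m)}-g_i^{(m')}|\le\eta/12$ for all $i$;
3) $\sum_{i\in E_m}x_i^{(m)}\rho_i^{(m)}\ge\epsilon/2$.

*Proof:* Taking $l=M-3L$ in (6) gives $\theta_mW_m\le8H+8V\lambda^3$, which implies 1).

We have $\theta_m\le\lambda^3$. By Lemma II.3 and the Cauchy–Schwarz inequality,

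$$\|w^{(m)}-w^{(m')}\|\le4\sqrt{2LH}\le4\epsilon\sqrt{2\beta}.$$

Since $\|u_i\|\le1$, this proves 2).

For 3), let $x^*$ be optimal and omit the superscript $(m)$. Convexity gives $\epsilon\le\sum_i\rho_i(x_i-x_i^*)$. We bound the terms outside $E_m$ by (5) and Lemma II.1.

- Since $x_i^*-x_i\le(C-x_i)x_i^*/C$, the terms with $\rho_i<0$ total at most $4V\theta_m/C$.
- The terms with $0\le\rho_i\le\eta$ total at most $4V\eta=\epsilon/4$.
- The remaining worn indexes contribute at most $\theta_mW_m$.

These bounds sum to at most $\epsilon/2$. ∎

Under (7), the gradient is nearly constant. The multiplier $\sigma$ may still change greatly, and the next lemma deals with this difficulty.

*Lemma III.2:* If (7) holds, there is an $N\in[M,M+2L]$ with the following property. Whenever $j\in E_N$, $m<N$, and $x_j^{(m+1)}>0$, we have $m\ge M$ and $\rho_j^{(m)}\ge\rho_j^{(N)}/2$.

*Proof:* By Lemma II.4 and (5), every $i\in E_M$ satisfies $\lambda\theta_M<x_i^{(M)}\rho_i^{(M)}\le\theta_M$. This product therefore lies in $(\theta_l,2\theta_l]$ for some $l\in\{M+1,\dots,M+L\}$. By Lemma III.1(3), one of these classes has at least $\epsilon/(4L\theta_l)$ members.

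Fix this $l$ and put $N=l+L$. By Lemma III.1(1), $W_N<\epsilon/(4L\theta_l)$, so some member $i$ of the class is not worn at $N$.

Let $S=\rho_i^{(M)}$. Lemma II.4 and (5) give $\eta<S<4C$. For $M\le m\le N$ they also give $x_i^{(m)}>\theta_l/(2S)$ and

$$-\eta/12\le\rho_i^{(m)}\le2S\theta_m/\theta_l.\tag{8}$$

In particular, $\rho_i^{(N)}\le8C\lambda\le\eta/32$.

Now take $j$ and $m$ as in the statement, and put $R=\rho_j^{(N)}>\eta$. We have

$$\theta_{m+1}/(4C)<x_j^{(m+1)}\le2x_j^{(N)}\le2\theta_N/R.$$

Consequently

$$\theta_m<\eta\theta_l/(16R),\tag{9}$$

and so $m>l>M$.

Suppose $a_j=a_i$. Then $\rho_j-\rho_i=g_j-g_i$, which varies by at most $\eta/6$ over $[M,N]$. Hence

$$\rho_j^{(m)}\ge R+\rho_i^{(m)}-\rho_i^{(N)}-\eta/6\ge R-9\eta/32\ge R/2.$$

Suppose instead that $a_j=-a_i$. Then $\rho_j+\rho_i=g_j+g_i$ varies by at most $\eta/6$. Lemma II.4 gives $\rho_j^{(M)}\ge-\eta/12$, so

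$$R\ge\rho_j^{(M)}+S-\rho_i^{(N)}-\eta/6\ge S/2.$$

Now (8) and (9) give $\rho_i^{(m)}\le\eta/4$. Therefore

$$\rho_j^{(m)}\ge R+\rho_i^{(N)}-\rho_i^{(m)}-\eta/6\ge R-\eta/2\ge R/2.\qquad∎$$

The upper bound now follows.

*Theorem III.3:* Assume (3). With $q=2$ and any tie-breaking, rule (2) reaches error at most $\epsilon\in(0,1/2)$ within

$$\exp\big(O(\epsilon^{-1}\log^2(1/\epsilon))\big)$$

iterations, whatever the value of $n$.

*Proof:* It is enough to consider small $\epsilon$. Suppose (7) holds, and take $N$ from Lemma III.2. Applying that lemma with $m=M-1$ shows that $x_j^{(M)}=0$ for every $j\in E_N$. Thus $x_j^{(N)}$ is at most the sum of its positive increments over stages $M,\dots,N-1$. Lemmas III.1, III.2, and II.3 give

$$\frac\epsilon2\le\sum_{j\in E_N}x_j^{(N)}\rho_j^{(N)}\le2\sum_{m=M}^{N-1}\sum_j|\rho_j^{(m)}|\,|x_j^{(m+1)}-x_j^{(m)}|\le32H.$$

This contradicts $H\le\beta\epsilon^2/L$.

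Hence, while the error stays at least $\epsilon$, every $5L$ stages reduce it by more than $\beta\epsilon^2/L$. It falls below any fixed small constant in $O(1)$ stages, and from $2\epsilon$ to $\epsilon$ in $O(L^2/\epsilon)$ stages. Summing over successive halvings gives $O(\epsilon^{-1}\log^2(1/\epsilon))$ stages in total. Finally, $k_m=O(4^m)$. ∎

## IV. BOUND-CONSTRAINED FORMULATIONS AND A LOWER BOUND

Consider (1) without the constraint $a^Tx=0$. The gain of a variable is now $|g_i|$ times its room in the descent direction. For $q=1$, rule (2) selects a variable of largest gain.

*Lemma IV.1:* Given a bound-constrained problem, form a block diagonal problem from $q$ identical blocks. If $q$ is even, we may also give half of the blocks each label and impose $a^Tx=0$. Every run with working sets of size one is reproduced, in all blocks, by a run with size $q$.

If the $q$ versions of each variable are listed consecutively, tie-breaking by smallest index corresponds to lexicographic tie-breaking of working sets.

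*Proof:* Suppose the blocks agree and the largest single gain is $\gamma>0$. A feasible step with at most $q$ nonzeros has $-g^Td\le q\gamma$. Equality requires its support to consist of $q$ variables of gain $\gamma$.

The $q$ versions of any such variable attain equality and preserve $a^Tx=0$. Without the equality constraint, their subproblem splits into $q$ identical scalar problems with unique solutions. Its solution thus also satisfies $a^Tx=0$. ∎

In particular, Theorem III.3 holds for bound-constrained problems with $q=1$. It is also enough to prove the lower bound in that case.

The construction uses its own notation. Fix $C\ge1000$. All asymptotic statements refer to an integer $T\to\infty$ and are uniform over variables and iterations. Put

$$r=\lceil9\log_2T\rceil,\quad R=2r,\quad\kappa=\frac1{100},\quad c=\frac1{2RT},\quad\eta=\frac c{R^6},\quad\nu=\frac1{4RT^7},\quad\delta_j=\frac1{R^32^j}.$$

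The variables are:

- two *anchors* $\alpha_1,\alpha_2$, with $\alpha_1$ listed first;
- one variable $y$;
- for each *level* $j=1,\dots,T$, a variable $h_j$ and $1/\delta_j$ *duplicates* $z_{j,i}$.

Level $j$ belongs to group $p(j)$, where $p(j)=j$ for $j\le R$ and $p(j)=p(j-r)$ for $j>R$. Thus each of the first $r$ levels is alone in its group. Let $s$ be the sum of all variables other than the anchors. Define

$$m_j=2h_j+\sum_iz_{j,i},\qquad\mu_p=\sum_{j:\,p(j)=p}m_j,$$

$$S_p=\kappa\Big(\mu_p+\frac y{2R}-\frac1{R^2}\Big),\qquad U=T^{-5}\sum_jjm_j-\frac yT.$$

The objective is

$$\begin{aligned}F={}&\tfrac12(\alpha_1+s/2-1)^2+\tfrac16(\alpha_2+s/2-3)^2+\frac1{2\kappa}\sum_{p=1}^RS_p^2+\tfrac12U^2\\&+\sum_{j=1}^T\big(\nu(j^2+2Tj)m_j+\delta_jh_j\big)-\eta y.\end{aligned}\tag{10}$$

Informally, the method must increase $y$, which requires removing weight from every group. Rule (2) postpones this when a group holds its weight in many tiny duplicates. During the delay, the next group spreads its own weight over duplicates half as large.

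To put (10) in SVM form, collect the variables in a vector $\xi$ and write $F-F(0)=\frac12\xi^TA\xi-b^T\xi$. The matrix $A$ is positive semidefinite of rank at most $R+3$. The anchors have $b_i=1$ and diagonal entries $1$ and $1/3$. All other variables have $b_i=1+o(1)$ and $1/3\le A_{ii}\le0.4$.

Impose $0\le\xi_i\le C/b_i$. The substitution $x_i=b_i\xi_i$ gives a bound-constrained SVM with $Q_{ii}\le1$. It preserves gains and exact steps, so we work with $\xi$.

Call $-\partial F/\partial\xi_i$ the *slope* of $\xi_i$. Let $v_1,v_2$ be the slopes of the anchors, and put $\bar v=(v_1+v_2)/2$. The slopes of $z_{j,i}$, $h_j$, and $y$ are

$$\begin{aligned}v_z(j)&=\bar v-S_{p(j)}-\omega_j,\\v_h(j)&=2v_z(j)-\bar v-\delta_j,\\v_y&=\bar v-\frac1{2R}\sum_pS_p+\eta+U/T,\end{aligned}\tag{11}$$

where $\omega_j=T^{-5}jU+\nu(j^2+2Tj)$.

Ties are broken by smallest index. At zero all gains equal $C$, so the first step sets $\alpha_1=1$. Then $v_2=1$, while all non-anchor slopes are $1/2+o(1)$. The second step therefore sets $\alpha_2=3$. From then on $F\le\kappa/(2R^3)$, and the lemmas below concern only these later iterations.

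Consider any feasible point with $F\le\kappa/(2R^3)$, and put $X=\sum_p\mu_p+y/2$. The Cauchy–Schwarz inequality gives

$$\frac\kappa{2R}(X-1/R)^2\le\frac\kappa{2R^3}+2\eta X.$$

Hence $s\le2X=O(1/R)$. By (10) and (11), it follows that $\alpha_1=1+o(1)$, $\alpha_2=3+o(1)$, and every slope is $o(1)$. With $Y=y/c-T$, we have $|Y|=O(T)$, and direct substitution gives

$$\omega_j=\nu\big((j-Y)^2-Y^2\big)+o(\nu),\qquad\omega_j=o(\eta),\qquad U/T=o(\eta).\tag{12}$$

Every upward room lies between $0.995C$ and $1.005C$. No step reaches an upper bound, and no anchor reaches zero. An iteration of gain $\gamma$ therefore has the following properties.

- **(P1)** Every slope is at most $\gamma$, and $|v_1|,|v_2|\le2\gamma$.
- **(P2)** If a variable of slope $v>0$ is selected, every slope is at most $1.02v$. If it is not an anchor, its increment lies in $[2.5v,3v]$.

*Lemma IV.2:* We always have $z_{j,i}\le16\delta_j$. An iteration that increases $y$ has gain at most $16C\eta$ and increment at most $45\eta$.

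*Proof:* We first show that

$$\min\{v_1,v_2\}\le\tfrac12\max\{v_1,v_2,0\}\tag{13}$$

by examining the preceding step.

If that step moved an anchor, the slope of this anchor is now zero.

If it increased another variable of slope $v$, then by (P2) it lowered $v_1$ by at least $1.25v$ from a value at most $1.02v$. So now $v_1\le0$.

Otherwise it decreased a non-anchor variable $\xi_i$ of slope $v$ by some $\tau\ge\min\{\xi_i,|v|\}$. Its gain was $\xi_i|v|=o(\tau)$, because both factors are $o(1)$. By (P1), the anchor slopes were $o(\tau)$ before the step. They are now $\tau/2+o(\tau)$ and $\tau/6+o(\tau)$. This proves (13).

By (13) and (P2), whenever a non-anchor variable of slope $v>0$ is selected, $\bar v\le0.765v$.

If it is a duplicate of level $j$, then (11) gives

$$1.02v\ge v_h(j)\ge1.235v-\delta_j,$$

so $v\le5\delta_j$. All duplicates of this level have the same slope, so the selected one has the smallest value. That value is at most $s\delta_j\le\delta_j$, and after the step it is at most $16\delta_j$.

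If the variable is $y$, then by (11) and (12),

$$1.02v\ge\frac1R\sum_{j=1}^Rv_z(j)=2v-\bar v-2\eta+o(\eta)\ge1.235v-3\eta.$$

Thus $v\le15\eta$, which gives both claims about $y$. ∎

Put $\theta_j=R\eta2^{-j}=R^4\eta\delta_j$.

*Lemma IV.3:* Consider an iteration of gain $\gamma$ with $y\ge1/(2R)$. Then all $|S_p|$ and $|v_z(j)|$ are $O(R\eta+R^2\gamma)$. If the iteration decreases a duplicate of level $j$, then $\gamma\le\theta_{j+1}$.

*Proof:* By (P1), (11), and (12), $S_p\ge-3\gamma-\eta$ for every $p$. Also $-v_y\le\gamma/y\le2R\gamma$, so

$$\sum_pS_p\le2R(2\gamma+2R\gamma+2\eta).$$

These bounds prove the first claim.

In the case of a decrease, Lemma IV.2 gives $\gamma\le16\delta_j\cdot O(R\eta+R^2\gamma)$. Since $\delta_jR^2\le1/R$, we obtain $\gamma=O(R\eta\delta_j)\le\theta_{j+1}$. ∎

An iteration has *level* $j\in\{1,\dots,T\}$ if it starts with $j-1\le Y<j$. These levels cover the range $1/(2R)\le y<1/R$. An iteration of level $j$ is *slow* if its gain is at most $\theta_j$.

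*Lemma IV.4:* Suppose a slow iteration of level $j$ starts at the value $y$. Both before and after it, the duplicates in group $p(j)$ of levels at least $j$ have total value at least

$$\frac1{R^2}-\frac y{2R}-O(R^4\eta).$$

*Proof:* By Lemma IV.3, $\mu_{p(j)}=R^{-2}-y/(2R)+O(R^3\eta)$. The same lemma shows that the iteration changes a duplicate by at most $O(R^3\eta)$. It remains to bound the other contributions to $\mu_{p(j)}$.

Since $\theta_j=o(\delta_j)$, (11) and (P1) give $v_h(j)\le4\theta_j-\delta_j\le-\delta_j/2$. The gain of $h_j$ is at most $\theta_j$, so $h_j\le2R^4\eta$.

Suppose another level $l$ belongs to this group. Then $j>r$ and $|l-j|\ge r$, so (12) gives $\omega_l-\omega_j\ge2\nu$. Moreover, $\theta_j\le R\eta T^{-9}=o(\nu)$. By (11) and (P1), both $v_z(l)$ and $v_h(l)$ are at most $-\nu$. Every variable of level $l$ is therefore at most $\theta_j/\nu$.

There are at most $T$ variables $h_l$, and at most $2R^32^{j-r}$ duplicates of lower levels in the group. Together they contribute at most

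$$\frac{\theta_j}\nu\big(2T+2R^32^{j-r}\big)\le\frac{R\eta}\nu\,T^{-9}(2T+2R^3)=o(\eta).\qquad∎$$

We can now prove the lower bound.

*Theorem IV.5:* Fix $C\ge1000$ and an even $q$. For every sufficiently large $T$, there is a problem (1) with the following properties.

1) It satisfies (3) with $V=3q$, and its data are separable with margin at least $1/\sqrt{6q}$.
2) It has $n=\Theta(q2^T\log^3T)$ variables, and $Q$ has rank $O(q\log T)$.
3) With lexicographic tie-breaking, rule (2) needs at least $2^T$ iterations to reach error $\epsilon_T=\Theta(1/(T\log^8T))$.

For the bound-constrained formulation, the same holds for every $q\ge1$.

*Proof:* By Lemma IV.1, it suffices to treat (10) with $q=1$. At an optimum, $y=O(1/R)$ and no upper bound is active. Hence $f^*=\min F-F(0)\ge-2-o(1)\ge-3$. The optimality conditions give $u_i^Tw^*\ge1$ for all $i$ and $\|w^*\|^2=-2f^*\le6$. This proves 1), and 2) follows from the construction.

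At the feasible point $y=2/R$, $\alpha_1=1-1/R$, $\alpha_2=3-1/R$, with all other variables zero,

$$F=2/(RT)^2-2\eta/R\le-3\eta/(2R).$$

On the other hand, $F\ge-\eta y$ at every feasible point. Thus, while $y<1/R$, the error exceeds

$$\epsilon_T:=\eta/(2R)=1/(4R^8T).$$

Let $K$ be the first index with $y^K\ge1/R$. It is finite because the method converges. Let $K_0<K$ be the last index with $y^{K_0}<1/(2R)$.

Since $45\eta=o(c)$, the first iteration after $K_0$ that increases $y$ has level 1. Its gain is at most $16C\eta\le\theta_1$, so it is slow. Let $k$ be the *last* slow iteration with $K_0<k<K$, and let $j$ be its level.

We claim that $y^K<y^k+c$. Otherwise, let $k'\in[k,K)$ be the first index with $y^{k'+1}\ge y^k+c$. Then $k'>k$, and iterations $k+1,\dots,k'$ have level at most $j+1$. None of them decreases a duplicate of level at least $j$, since by Lemma IV.3 it would be slow. Lemma IV.4 therefore shows that at the start of iteration $k'$,

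$$\mu_{p(j)}\ge R^{-2}-y^k/(2R)-O(R^4\eta).$$

Iteration $k'$ increases $y$, so its gain is $O(\eta)$. Lemma IV.3 then gives

$$\mu_{p(j)}\le R^{-2}-y^{k'}/(2R)+O(R^2\eta).$$

Hence $y^{k'+1}-y^k=O(R^5\eta)=o(c)$, a contradiction.

It follows that $y^k>1/R-c$, so $j=T$. By Lemma IV.4, the duplicates of level $T$ have total value at least $1/(4R^2)$ at iteration $k$. Each is at most $16\delta_T$, so at least $R2^T/64\ge2^T$ of them are nonzero. Each iteration changes one variable, and therefore $K\ge2^T$. ∎

For small $\epsilon$, choose the largest $T$ with $\epsilon_T\ge\epsilon$. This gives the lower bound $\exp(\Omega(\epsilon^{-1}/\log^8(1/\epsilon)))$.

The proof also counts distinct variables. For fixed $q$, the method requests $\Omega(n/(\log\log n)^2)$ different columns of $Q$ before it reaches an accuracy of order $1/(\log n\,(\log\log n)^8)$.

## V. JOACHIMS' WORKING SET SELECTION

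The slow behavior comes from weighting slopes by rooms. To see this, we return to the notation of Section II and put $G_i=a_ig_i$.

Call $i$ a *giver* if $a_ix_i$ can decrease, and a *receiver* if it can increase. For $q=2$, Joachims' rule selects a giver with the largest $G_i$ and a receiver with the smallest. The difference of these two values is $v_k$, and (4) still holds.

The proof below counts consecutive steps that hit a bound, as in Lin [12], List and Simon [13], and López and Dorronsoro [14]. We charge these steps to *free* variables, those with $0<x_i<C$, rather than to all $n$ variables.

*Theorem V.1:* Assume (3). With $q=2$ and any tie-breaking, Joachims' rule reaches error at most $\epsilon\in(0,1/2)$ within $O(\epsilon^{-2})$ iterations.

*Proof:* The positive entries of the vector $(a_i(x_i^k-x_i^*))_i$ belong to givers, and its negative entries belong to receivers. The two parts have equal total size, which is at most $4V$ by Lemma II.1. By convexity, the error is at most $4Vv_k$.

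Divide the run into phases. For a phase starting with error $\Delta$, put $\tau=\min\{\Delta/(8V),C\}$. End the phase as soon as its step lengths total at least $\tau/16$ or the error falls below $\Delta/2$.

Throughout the phase, $v_k\ge\tau$. By (4), the phase reduces the error by at least $\min\{\Delta/2,\tau^2/32\}=\Omega(\Delta^2)$. Hence $O(1/\epsilon)$ phases suffice.

Let $\hat G$ be the value of $G$ at the start of a phase. At each of its iterations, $|G_i-\hat G_i|\le\tau/8$ for all $i$. Let $\ell$ be the smallest $\hat G_i$ over the current receivers. The selected receiver has $\hat G_j\le\ell+\tau/4$, and the selected giver has $\hat G_i\ge\ell+3\tau/4$.

Only this giver can become a new receiver, so $\ell$ never decreases. A selected receiver is therefore never selected as a giver later in the phase. The reverse statement follows by symmetry. Thus every variable moves monotonically during the phase.

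Every step except the last has $s_k<v_k/4$, so it brings a variable to a bound. These variables are distinct. Each has moved a positive distance less than $C$, so it was free at the start of the phase and just before that step.

Such steps do not increase the number of free variables, and the last step increases it by at most two. There are none at $x^0=0$, so there are $O(1/\epsilon)$ in all the phases considered. Each phase therefore has $O(1/\epsilon)$ iterations. ∎

For $q=2$, on the problems of Theorem IV.5, Joachims' rule reaches error $\epsilon_T$ in a number of iterations polylogarithmic in $n$. Rule (2) needs $n^{1-o(1)}$ iterations.

## VI. CONCLUDING REMARKS

Under (3), the Chang–Hsu–Lin method with exactly solved pairs converges uniformly over training sets of all sizes. For fixed $C\ge1000$ and $V\ge6$, its worst-case error after $k$ iterations, over all such problems and tie-breaking rules, lies between

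$$\Omega\Big(\frac1{\log k\,(\log\log k)^8}\Big)\qquad\text{and}\qquad O\Big(\frac{(\log\log k)^2}{\log k}\Big).$$

In this setting, replacing Joachims' feasible direction by a feasible step changes the worst-case iteration count from polynomial to exponential in $1/\epsilon$.

The hard problems depend on $\epsilon$ and contain repeated training vectors, so they do not describe typical data. We have not determined the exact power of $\log\log k$. Whether a bound independent of $n$ exists for (1) with $q>2$ also remains open. Our proof does not extend directly, because a larger subproblem can create the tiny components that Lemma II.4 excludes.

## REFERENCES

[1] T. Joachims, "Making large-scale SVM learning practical," in *Advances in Kernel Methods: Support Vector Learning*. MIT Press, 1999.

[2] C.-C. Chang, C.-W. Hsu, and C.-J. Lin, "The analysis of decomposition methods for support vector machines," *IEEE Trans. Neural Networks*, vol. 11, pp. 1003–1008, 2000.

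[3] D. Hush and C. Scovel, "Polynomial-time decomposition algorithms for support vector machines," *Machine Learning*, vol. 51, pp. 51–71, 2003.

[4] H. U. Simon, "On the complexity of working set selection," in *Proc. ALT*, 2004.

[5] N. List and H. U. Simon, "General polynomial time decomposition algorithms," *J. Mach. Learn. Res.*, vol. 8, pp. 303–321, 2007.

[6] D. Hush, P. Kelly, C. Scovel, and I. Steinwart, "QP algorithms with guaranteed accuracy and run time for support vector machines," *J. Mach. Learn. Res.*, vol. 7, pp. 733–769, 2006.

[7] A. Beck, E. Pauwels, and S. Sabach, "Primal and dual predicted decrease approximation methods," *Math. Program.*, vol. 167, 2018.

[8] C. Dünner, T. Parnell, and M. Jaggi, "Efficient use of limited-memory accelerators for linear learning on heterogeneous systems," in *Proc. NIPS*, 2017.

[9] S. P. Karimireddy, A. Koloskova, S. U. Stich, and M. Jaggi, "Efficient greedy coordinate descent for composite problems," arXiv:1810.06999, 2018.

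[10] A. V. Ramesh, A. Mishkin, M. Schmidt, Y. Zhou, J. W. Lavington, and J. She, "Analyzing and improving greedy 2-coordinate updates for equality-constrained optimization via steepest descent in the 1-norm," arXiv:2307.01169, 2023.

[11] L. K. Jones, "On a conjecture of Huber concerning the convergence of projection pursuit regression," *Ann. Statist.*, vol. 15, pp. 880–882, 1987.

[12] C.-J. Lin, "On the convergence of the decomposition method for support vector machines," *IEEE Trans. Neural Networks*, vol. 12, pp. 1288–1298, 2001.

[13] N. List and H. U. Simon, "SVM-optimization and steepest-descent line search," in *Proc. COLT*, 2009.

[14] J. López and J. R. Dorronsoro, "Simple proof of convergence of the SMO algorithm for different SVM variants," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 23, 2012.
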